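# Achievable Regret for Piecewise Stationary MABs: A Characterization up to Logarithms for Every Family of Admissible Change-Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a piecewise stationary multi-armed bandit (PS-MAB) with $A$ arms, horizon $T$ and nonzero gaps at least $\Delta$. Then $N$ well-separated changes cost about $AN/\Delta$ regret if their times are known, and about $\sqrt{ANT}$ if their times are arbitrary. We determine what happens in between. Rewards are 1-sub-Gaussian, with means in $[0,1]$ that are fixed in advance. Knowledge of the timing is described by a family of admissible change-point sets that is closed under taking subsets. For every such family and every $\Delta\le1/2$, we show that a combinatorial tree dimension gives the minimax regret up to a factor $O(\log^3T)$. Up to the same factor, we also characterize the functions of the change-point set that can bound the worst-case regret of a single policy. It follows that one detection augmented architecture is essentially complete: any policy is matched within this factor, on all change-point sets at once, by a suitable instance of it. The characterization yields new rates. For example, if the spacing between changes drifts by at most one round per change, then $\sqrt T$ changes cost about $T^{5/8}$ rather than $T^{3/4}$, for fixed $A$ and $\Delta$. The procedure is not claimed to be computationally efficient.

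## I. Introduction

A multi-armed bandit (MAB) is played over $T$ rounds. In round $t$, an agent uses its past observations and private randomness to select an arm $a_t\in[A]:=\{1,\dots,A\}$, and it receives the reward $X_{a_t,t}$. Throughout, $A\ge2$ and $T\ge4A$. The reward vectors are independent across rounds, their means $\mu_{a,t}\in[0,1]$ are fixed before play, and $X_{a,t}-\mu_{a,t}$ is 1-sub-Gaussian. A round $t\ge2$ is a *change-point* if $\mu_{a,t}\ne\mu_{a,t-1}$ for some $a$. With gaps $\Delta_{a,t}:=\max_b\mu_{b,t}-\mu_{a,t}$, the dynamic regret is
$$R_T:=\mathbb E\Big[\sum_{t=1}^T\Delta_{a_t,t}\Big].$$

Huang, Gerogiannis, Bose and Veeravalli [1] prove two lower bounds for $N$ changes. The instance-dependent bound has order $AN/\Delta$ times a logarithm, and the minimax bound has order $\sqrt{ANT}$. Their detection augmented bandit (DAB) procedures nearly attain the second when the changes are far enough apart. They note that both bounds already hold for an agent who is told the change-points. They conjecture that the first is unattainable, because the real difficulty lies in not knowing when the changes occur.

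For arbitrary change times, this unattainability follows from the constant-gap lower bounds in [2], [3]. The question behind the conjecture remains: *how much does ignorance of the change times cost, as a function of what is known about them?* Demand may shift roughly once a week, or a machine may be serviced at slowly drifting intervals. In such cases the timing is partly predictable, even if the new rewards are not.

To pose the question, fix $\Delta\in[0,1/2]$ and call any $\nu\subseteq\{2,\dots,T\}$ a *change set*. The *regret profile* of a policy $\pi$ is
$$R_\pi(\nu):=\sup\{R_T:\text{ all change-points lie in }\nu,\text{ all nonzero gaps are at least }\Delta\}.$$
A *family* $\mathcal C$ is a nonempty collection of change sets that is closed under taking subsets. Thus a permitted change need not occur, as in the usual family of sets with at most $N$ points. The minimax regret of a family is
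$$R^*(\mathcal C):=\inf_\pi\max_{\nu\in\mathcal C}R_\pi(\nu).$$

We obtain three results in this model.

1. For every family, a tree dimension determines $R^*(\mathcal C)$ up to a factor $O(\log^3T)$ (Theorems 1 and 3). The upper bound needs no separation between change-points, no minimum change size and no knowledge of $\Delta$.
2. Every regret profile satisfies two explicit constraints. Conversely, every monotone function with values in $(0,T]$ that satisfies them is achieved, up to the same factor, by a procedure we call Scheduled DAB (Theorem 4).
3. We compute the rates, up to logarithms, for change times with a jittered or drifting period, when segments have length at least $A/\Delta^2$ (Corollary 1). One procedure attains all these rates up to logarithms and an additive $\sqrt{AT}$ (Corollary 2).

We now relate these results to prior work. Procedures designed for regret of order $\sqrt{ANT}$ with unknown $N$ appear in [1], [4]–[7]. Finer guarantees count only changes of the best arm or significant shifts [8], [9], or account for which arms change [10]. Logarithmic regret per change is possible when every change affects all arms [11], and [12] treats a best arm that itself recurs periodically. To our knowledge, no earlier work characterizes the effect of regularity in the change *times* when the new means are arbitrary.

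Several of our tools are borrowed. The trade-off between inspecting a system and discovering its failure late is classical [13]. Our trees are time-ordered, scale-sensitive relatives of Littlestone's trees [14] and their $k$-ary versions [15]. The closest characterizations concern apple tasting [16], [17], a noiseless problem with one-sided feedback. Lemma 2 adapts the conversion of a mistake bound into experts [18], which is also the fingerprint argument of [19]. The procedure uses weighted majority [20], separate samples for each accuracy [21], random re-exploration [4], [5], and a priority rule similar to one in [10]. Its main new feature is a chain of time resolutions, in which the predictions at one resolution decide where the next one performs forced exploration.

We write $L:=\lceil\log_2T\rceil$. The notation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.

## II. Lower Bounds on Regret for a Family of Change-Points

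We begin with the combinatorial object. Fix a family $\mathcal C$ and integers $k,d\ge1$. A time $t$ is *eligible after* $F\in\mathcal C$ if
$$F\cup\{t\}\in\mathcal C,\qquad t\le T+1-d,\qquad t\ge u+d\ \text{ for all }u\in F.$$

**Definition 1.** A *$(k,d)$-tree of depth $D\ge1$ below $F$* consists of $k$ times, called children, that are eligible after $F$ and pairwise at least $d$ apart, together with a $(k,d)$-tree of depth $D-1$ below $F\cup\{t\}$ for each child $t$. A tree of depth $0$ always exists. Let $\dim_{k,d}(\mathcal C)$ be the largest depth of a $(k,d)$-tree below $\emptyset$.

In words, the environment can place its next change at the start of any of $k$ disjoint windows of length $d$, and it can do so $D$ times in succession.

Call a triple $(\epsilon,k,d)$ *admissible* if $\Delta\le\epsilon\le1/2$ and $d\epsilon^2\ge Ak$. Define
$$R_0:=\min\Big\{\frac A\Delta,\sqrt{AT}\Big\},\qquad 
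\Phi(\mathcal C):=R_0+\sup_{(\epsilon,k,d)\text{ admissible}}\frac{Ak}{\epsilon}\,\dim_{k,d}(\mathcal C).\tag{1}$$
The term $R_0$ is the cost of a stationary problem. For the second term, checking all arms in all $k$ windows at accuracy $\epsilon$ costs about $Ak/\epsilon$. Missing the change costs about $\epsilon d$, and admissibility says that this is no cheaper.

We state the lower bounds as properties of a function $G$ from change sets to $(0,T]$ that is nondecreasing under inclusion.

**Property 1 (tree constraint).** For every $g\ge G(\emptyset)$, we have $\Phi(\{\nu:G(\nu)\le g\})\le48g$.

**Property 2 (first-change constraint).** For every $\epsilon\in[\Delta,1/2]$ and every integer $d$ with $d\epsilon^2\ge1$, the set
$$Q_{\epsilon,d}:=\{2\le t\le T+1-d:\ G(\{t\})\le\epsilon d/8\}$$
contains at most $16\epsilon\,G(\emptyset)/A$ points that are pairwise at least $d$ apart.

**Theorem 1.** *The regret profile of every policy satisfies Properties 1 and 2. For every family $\mathcal C$, we have $R^*(\mathcal C)\ge\Phi(\mathcal C)/48$.*

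The proof is in Appendix A. A tree with $k=1$ is a single change set, so it measures the cost of relearning after known changes, as the bounds in [1] do. Larger values of $k$ measure the cost of not knowing the times. Property 2 is a form of the trade-off of Garivier and Moulines [2]: a policy pays for its readiness to meet a change even if no change comes.

## III. The Scheduled DAB Framework

Scheduled DAB (S-DAB) eliminates arms in layers of increasing accuracy. Set
$$\epsilon_j:=2^{-j},\qquad n_j:=200L\,\epsilon_j^{-2},\qquad c_j:=An_j,$$
and let $J$ be the least $j\ge1$ with $c_j\ge T$. Thus $c_j$ pulls suffice to estimate all arms at accuracy $\epsilon_j$.

Each layer $j<J$ has one *tracker* for each length $d=c_j,2c_j,4c_j,\dots$, ending with the first length that is at least $T$. There are at most $L$ layers and at most $L$ trackers per layer, and every length satisfies $d<2T$.

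Tracker $(j,d)$ divides $[T]$ into consecutive *cells* of $d$ rounds, the last of which may be shorter. A *schedule* $h$ is a set of these cells, and it *covers* $\nu$ if every point of $\nu$ lies in one of them. The tracker takes as input a *code* $q_{j,d}$, which is a probability distribution on schedules. At any time the tracker is either awake or asleep.

> **Algorithm 1: S-DAB, round $t$**
>
> 1. Each tracker with a cell that starts at $t$ performs its scheduling step.
> 2. Set the active set to $S=[A]$.
> 3. For $j=1,\dots,J-1$:
>    - If all trackers of layer $j$ are asleep, pull the lowest arm of $S$ and end the round.
>    - Otherwise, offer $S$ to the awake tracker of layer $j$ with the largest $d$. If it pulls an arm, end the round. If it passes, replace $S$ by the set it returns.
> 4. (Layer $J$.) Pull the lowest arm of $S$.

Each tracker sees only the rewards of its own pulls. It works in *epochs*, and its first epoch starts in round 1.

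> **Algorithm 2: Tracker $(j,d)$**, with $\epsilon=\epsilon_j$, $n=n_j$, $c=c_j$
>
> The weights are initially $w(h)=q_{j,d}(h)$. At the start of each epoch, wake up, discard all samples and set $\lambda=0$. Let $V$ denote the set of schedules that contain some cell between the first cell of the epoch and the current cell, inclusive.
>
> *Scheduling step.* If $V$ carries at least half the total weight, declare a **vote**. Multiply $w(h)$ by $2^{-c/d}$ for all $h\in V$, and sleep through the current cell.
>
> *When offered $S$ in round $t$:*
>
> 1. **Learning.** If some arm of $S$ has fewer than $n$ reference samples, pull the lowest such arm and store its reward as a reference sample. Otherwise call the round *ready*, let $\hat\mu_a$ be the reference average of each $a\in S$, and continue.
> 2. **Forced exploration.** With probability $1/d$, independently of everything else, *launch* an audit by setting $\lambda=t$. Let $\theta_a$ be the time of the $n$-th most recent audit pull of $a$ in this epoch, or $0$ if there are fewer than $n$. Choose $a\in S$ with the smallest $\theta_a$. If $\theta_a<\lambda$, make an audit pull of $a$.
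> 3. **Detection.** After an audit pull of $a$, raise an **alarm** if $a$ has at least $n$ audit samples and the average of the last $n$ differs from $\hat\mu_a$ by more than $\epsilon/2$. In that case, set $w(h)=0$ for all $h\notin V$ and sleep through the rest of the cell.
> 4. **Elimination.** If no pull was made, pass and return $\{a\in S:\hat\mu_a\ge\max_{b\in S}\hat\mu_b-2\epsilon\}$.
>
> A vote or an alarm ends the epoch. The next epoch starts with the next cell.

When a tracker expects a change, it sleeps and leaves the cell to trackers with finer resolution. Tracker $(j,d)$ is used only while tracker $(j,2d)$ sleeps. It therefore launches at most two audits on average for each cell in which the coarser tracker sleeps, and forced exploration concentrates where changes are expected. As in [1], forced exploration samples are kept out of the estimates used for learning.

## IV. Modular Regret Analysis of Scheduled DAB

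### A. Regret in Terms of the Codes

The codes enter the regret only through the quantities
$$\psi_{j,d}(\nu):=\min_{h\text{ covers }\nu}\Big\{c_j|h|+d\log_2\frac1{q_{j,d}(h)}\Big\}.\tag{2}$$
Each scheduled cell costs one re-estimation of the arms. Each bit needed to identify the schedule costs one detection delay of about $d$ rounds. Let
$$\mathcal J:=\{j<J:8\epsilon_j\ge\Delta\},\qquad \Psi(\nu):=\max_{j\in\mathcal J}\max_d\ \epsilon_j\psi_{j,d}(\nu),$$
with $\Psi=0$ if $\mathcal J$ is empty.

**Theorem 2 (modular upper bound).** *For any codes, any $\Delta\in[0,1/2]$ and any change set $\nu$,*
$$R_{\text{S-DAB}}(\nu)\lesssim L^2\big(R_0+\Psi(\nu)\big).$$

The proof is in Appendix B. The theorem reduces policy design to a coding problem that involves no rewards and no noise.

### B. Optimality and Completeness

The next two results, proved in Appendix C, show that this reduction loses only logarithmic factors.

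**Theorem 3 (minimax regret).** *For every family $\mathcal C$ there are codes, not depending on $\Delta$, such that for all $\Delta\in[0,1/2]$,*
$$\frac{\Phi(\mathcal C)}{48}\ \le\ R^*(\mathcal C)\ \le\ \max_{\nu\in\mathcal C}R_{\text{S-DAB}}(\nu)\ \lesssim\ L^3\,\Phi(\mathcal C).$$

This answers the question of [1] for each family. Up to logarithms, the rate $AN/\Delta$ is attainable on $\mathcal C$ exactly when $\Phi(\mathcal C)$ is at most of that order.

**Theorem 4 (achievable profiles).** *Fix $\Delta\in[0,1/2]$. Let $G$ be a nondecreasing function from change sets to $(0,T]$ that satisfies Properties 1 and 2. Then there are codes such that*
$$R_{\text{S-DAB}}(\nu)\lesssim L^3\,G(\nu)\quad\text{for all }\nu.$$
*In particular, for every policy $\pi$ there are codes such that $R_{\text{S-DAB}}(\nu)\lesssim L^3R_\pi(\nu)$ for all $\nu$ simultaneously.*

Thus, up to logarithms, the two constraints of Theorem 1 are the only constraints on regret profiles. The comparison with $\pi$ holds for each $\nu$, so it can also be averaged. For every probability law of $\nu$, some choice of codes minimizes $\mathbb E[R_\pi(\nu)]$ over all policies up to a factor $O(L^3)$.

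**Remark 1.** In the instances used for Theorem 1, every change has size at least $2\Delta$. Theorems 1–4 therefore remain true if changes are required to have size at least $\Delta$.

### C. Application to Various Families of Change-Points

A sequence of positive integer *spacings* $\ell_1,\ell_2,\dots$ generates the times $\nu_i=1+\ell_1+\dots+\ell_i$. A constraint on spacings defines the family of all change sets contained in some sequence of times that obeys the constraint.

**Corollary 1.** *Let $\Delta\in(0,1/2]$, let $\tau$ and $w$ be integers with $A/\Delta^2\le\tau\le T/4$, and put $N=T/\tau$. Up to a factor $O(L^4)$, the minimax regret is as follows.*

| | Family | Minimax regret |
|---|---|---|
| (a) | At most $N$ changes | $\sqrt{ANT}$ |
| (b) | Jittered period: $\tau\le\ell_i\le\tau+w$, where $0\le w\le\tau$ | $AN/\Delta+N\sqrt{Aw}$ |
| (c) | Drifting period: $\tau\le\ell_i\le2\tau$ and $\lvert\ell_{i+1}-\ell_i\rvert\le w$, where $1\le w\le\tau$ | $AN/\Delta+N\sqrt A\,(w\tau)^{1/4}+\sqrt{AT}$ |

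The proof is in Appendix D. Row (a) recovers the known rate. Row (b) moves between the two rates of [1] as $w$ grows from $0$ to $\tau$. At $w=\tau$ the changes are still well separated, yet the regret is as large as in (a). Separation alone therefore does not lower the rate, whereas regularity does.

Row (c) is less obvious, because each spacing predicts the next to within $w$, just as in (b). However, the environment can skip about $\sqrt{\tau/w}$ permitted changes, after which the agent has lost the phase. For fixed $A$ and $\Delta$ and $N=\sqrt T$, row (c) with $w=1$ gives $T^{5/8}$. Known times give $T^{1/2}$, and arbitrary times give $T^{3/4}$.

The family itself need not be known.

**Corollary 2.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be families with positive weights $\omega_m$ that sum to one. There are codes such that, for all $\Delta\in[0,1/2]$, all $m$ and all $\nu\in\mathcal C_m$,*
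$$R_{\text{S-DAB}}(\nu)\lesssim L^3\Big(\Phi(\mathcal C_m)+\sqrt{AT\log_2(2/\omega_m)}\Big).$$

*Proof.* Fix a tracker and write $c=c_j$ and $b=\log_2(2/\omega_m)$. Let $q^m$ be the code for $\mathcal C_m$ from Lemma 3 in Appendix C, and let $\psi^m$ be its cost (2). The schedule containing all cells has $c|h|\le cT/d+c$.

If $d\ge\sqrt{cT}$, give this schedule mass one, so that $\psi\le2\sqrt{cT}$. Otherwise give it mass $1/2$, and distribute the rest as $\frac12\sum_m\omega_mq^m$. Then
$$\psi\le\min\{cT/d+c+d,\ \psi^m+db\}\le\psi^m+3\sqrt{cTb}.$$
Since $\epsilon_j\sqrt{cT}=\sqrt{200LAT}$, Lemma 3 and Theorem 2 give the claim. ∎

Corollary 1 lists $O(T^2)$ families. With uniform weights, one procedure attains all of its rates up to logarithms and an additive $\sqrt{AT}$, without knowing the row, $\tau$, $w$ or $\Delta$.

## V. Conclusions

Under a gap condition, the minimax regret of a PS-MAB depends on how often, and among how many windows, the next change can be hidden. The tree dimension measures this up to logarithmic factors for every family that is closed under subsets. Scheduled restarts, forced exploration and a threshold detector suffice to match every achievable regret profile to the same accuracy.

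Three limitations remain. We do not know the exact logarithmic factors. The codes may have exponentially large support, so S-DAB need not be efficient. Finally, our lower bounds allow a permitted change not to occur. If every permitted change must occur and be detectable, the upper bounds still hold, but they need not be tight.

## Appendix A: Proof of Theorem 1

Fix a policy $\pi$. All instances in this appendix have standard Gaussian noise. For $0<\epsilon\le1/2$, the *base vector* of means is $(\frac12,\frac12-\epsilon,\dots,\frac12-\epsilon)$. To *raise* an arm $a\ge2$ is to set its mean to $\frac12+\epsilon$. All nonzero gaps of these vectors are at least $\epsilon$.

**Lemma 1.** *Let $W\subseteq[T]$ be a window of $d$ consecutive rounds, where $d\epsilon^2\ge1$. Let instance $0$ equal the base vector on $W$. For $a\ge2$, let instance $a$ agree with instance $0$ before $W$ and have arm $a$ raised on $W$. If $r_0$ and $r_a$ are the expected regrets incurred during $W$, then*
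$$4\epsilon\,r_0+\frac4{\epsilon d}\sum_{a=2}^Ar_a\ \ge\ A-1.\tag{3}$$

*Proof.* Let $m_a$ be the expected number of pulls of $a$ during $W$ in instance $0$, so that $r_0=\epsilon\sum_{a\ge2}m_a$. It suffices to show that $4\epsilon^2m_a+4r_a/(\epsilon d)\ge1$ for each $a$.

Suppose that $4\epsilon^2m_a<1$, which implies $m_a<d/4$. Consider the laws of the history up to the end of $W$ in instances $0$ and $a$. By the chain rule, their relative entropy is $2\epsilon^2m_a$. By Pinsker's inequality, their total variation distance is at most $\epsilon\sqrt{m_a}<1/2$. In instance $a$, the expected number of pulls of $a$ during $W$ is therefore at most $m_a+d/2\le3d/4$. Hence $r_a\ge\epsilon d/4$. ∎

*The stationary term.* Apply (3) with $W=[T]$ and $\epsilon=\max\{\Delta,\sqrt{A/T}\}$. All the instances are stationary, and $(A-1)/(\epsilon T)\le\epsilon$. Hence $8\epsilon R_\pi(\emptyset)\ge A-1$, which gives
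$$R_\pi(\emptyset)\ge R_0/16.\tag{4}$$

*The tree term.* Take an admissible triple $(\epsilon,k,d)$ and a $(k,d)$-tree of depth $D$ in $\mathcal C$. We build a random instance in stages, starting at the root with the base vector. Let $t_1<\dots<t_k$ be the children of the current node, and let $W_i=[t_i,t_i+d)$.

- With probability $1/2$, keep the base vector, move to $t_k$, and *charge* all $k$ windows.
- With probability $1/(2k(A-1))$ for each pair $(i,a)$ with $a\ge2$, raise arm $a$ from round $t_i$, move to $t_i$, and charge only $W_i$.

In either case, if the node reached is not a leaf, move to its earliest child and use the base vector from that time on. This completes the stage. There are $\lceil D/2\rceil$ stages.

The change-points lie on one path of the tree, so they form a member of $\mathcal C$. The charged windows are disjoint. Later stages do not alter the means up to the end of an earlier charged window, so by causality they do not alter the regret in it.

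Condition on the choices made in earlier stages, and let $r_{0,i}$ and $r_{a,i}$ be the regrets of Lemma 1 for $W_i$. Since $d\epsilon^2\ge k(A-1)$, the expected regret in the windows charged at this stage is
$$\frac12\sum_ir_{0,i}+\frac{\sum_{i,a}r_{a,i}}{2k(A-1)}\ \ge\ \frac1{8\epsilon}\sum_i\Big(4\epsilon r_{0,i}+\frac4{\epsilon d}\sum_ar_{a,i}\Big)\ \ge\ \frac{k(A-1)}{8\epsilon}.$$
Summing over stages gives $\max_{\nu\in\mathcal C}R_\pi(\nu)\ge AkD/(32\epsilon)$. Together with (4), this yields
$$\Phi(\mathcal C)\le48\max_{\nu\in\mathcal C}R_\pi(\nu).$$
This proves the minimax bound. Applied to the family $\{\nu:R_\pi(\nu)\le g\}$, it proves Property 1.

*Property 2.* Let instance $0$ use the base vector throughout. For $t\in Q_{\epsilon,d}$, let instance $a$ raise arm $a$ from round $t$ until the horizon. On the window $[t,t+d)$ we have $r_a\le R_\pi(\{t\})\le\epsilon d/8$. Thus (3) gives $r_0\ge(A-1)/(8\epsilon)\ge A/(16\epsilon)$. Points at least $d$ apart give disjoint windows, and their values of $r_0$ sum to at most $R_\pi(\emptyset)$. ∎

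## Appendix B: Proof of Theorem 2

Fix an instance whose change-points lie in $\nu$ and whose nonzero gaps are at least $\Delta$. Assume $\Psi(\nu)<\infty$. Draw the table of all rewards in advance, together with one launch coin for each tracker and round. For $j\in\mathcal J$ we have $A/\epsilon_j^2\le c_j<T$ and $8\epsilon_j\ge\Delta$, so
$$\epsilon_jc_j=200LA/\epsilon_j\le1600LR_0.\tag{5}$$

**Step 1: Concentration.** The *type* of a tracker's pull records the tracker, the arm, and whether it is a reference or an audit pull. Let $\mathcal G$ be the event that, in each layer $j$, any $n_j$ consecutive pulls of one type have average noise at most $\epsilon_j/4$ in absolute value.

Fix a type and a starting index. Let $I_t$ indicate that round $t$ is one of the corresponding $n_j$ pulls, and let $\xi_t$ be the noise of that arm. The variable $I_t$ is determined by the coins and the earlier rewards. Hence, for every real $\beta$,
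$$\mathbb E\exp\Big(\sum_tI_t(\beta\xi_t-\beta^2/2)\Big)\le1.$$
Taking $\beta=\pm\epsilon_j/4$ bounds the failure probability by $2e^{-n_j\epsilon_j^2/32}\le2T^{-6}$. There are at most $2AL^2\le T^3/2$ types and $T$ starting indices, so $\mathbb P(\mathcal G^c)\le T^{-2}$.

**Step 2: Charging rounds to layers.** Call a pass in layer $j$ *wrong* if $|\hat\mu_a-\mu_{a,t}|>\epsilon_j$ for some active arm $a$. Suppose the active set contains an optimal arm and the pass is not wrong. Then that arm survives, and every surviving arm has gap at most $4\epsilon_j$.

Charge each round to the first layer that either pulls or passes wrongly. If that layer is $j$, then the arm eventually pulled belongs to the active set entering layer $j$. Its gap is therefore at most $8\epsilon_j$, a bound that is trivial for $j=1$. If $8\epsilon_j<\Delta$, the gap is zero.

For layer $J$, the inequality $c_J\ge T$ gives
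$$\epsilon_JT\le\min\{200LA/\epsilon_J,\sqrt{200LAT}\},$$
so this layer contributes $O(LR_0)$. Let $C_j$ count the rounds in which layer $j$ pulls or passes wrongly. Then
$$R_T\lesssim LR_0+\sum_{j\in\mathcal J}\epsilon_j\,\mathbb E[C_j].\tag{6}$$

Now fix $j\in\mathcal J$ and a tracker $(j,d)$. Drop the index $j$, and put $\bar\psi:=\max_{d'}\psi_{j,d'}(\nu)$.

**Step 3: Votes and alarms.** Let the tracker have $U$ votes and $M$ alarms, and put $\eta=c/d\le1$. A vote multiplies the total weight by at most
$$1-\tfrac12(1-2^{-\eta})\le1-\eta/4\le2^{-\eta/4}.$$
An alarm at least halves the total weight, because no vote was declared in its cell.

Let $h$ cover $\nu$. If the means have been constant since the epoch began, then on $\mathcal G$ the two averages compared by the detector differ by at most $\epsilon/2$. So on $\mathcal G$ every alarm has $h\in V$, and alarms leave $w(h)$ unchanged. Different epochs use disjoint ranges of cells, so $h\in V$ in at most $|h|$ votes. Comparing $w(h)$ with the total weight gives
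$$q(h)\,2^{-\eta|h|}\le2^{-\eta U/4-M}.$$
Take logarithms, multiply by $d$ and minimize over $h$. On $\mathcal G$ we obtain $cU/4+dM\le\bar\psi$. Since $c\le d$, it follows that
$$dM\le\bar\psi,\qquad c(U+M)\le4\bar\psi.\tag{7}$$
The number of epochs is at most $U+M+1$.

**Step 4: Pulls.** Each epoch has at most $c$ reference pulls. On $\mathcal G$, these total at most $4\bar\psi+c$.

An arm is audited only if it has had fewer than $n$ audit pulls since the latest launch. Each launch therefore accounts for at most $c$ audit pulls. The expected number of launches is at most $1/d$ times the expected number of rounds offered to the tracker.

The tracker with the largest length is offered at most $T\le d$ rounds. Any other tracker is offered rounds only while tracker $(j,2d)$ sleeps. By (7) for that tracker, on $\mathcal G$ there are at most $2d\cdot4\bar\psi/c$ such rounds. The expected number of audit pulls is therefore $O(\bar\psi+c)$.

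**Step 5: Wrong passes.** Condition on the reward table and on the coins of all preceding trackers, meaning those in earlier layers and those in layer $j$ with larger length. Preceding trackers do not depend on the present one. The conditioning therefore fixes the rounds that would be offered to it while it is awake, together with their active sets.

Consider an epoch starting at a given cell, and condition also on the tracker's own earlier coins. Define the *plan* of the epoch as its course if no audit were launched. The plan is now deterministic. Reference pulls take priority over audits, and the weights are constant within an epoch. Hence, until it ends, the actual epoch has the same reference averages and ready rounds as the plan.

Call a round *bad* if it is a wrong pass in the plan. Every actual wrong pass occurs in a bad round. Split the plan at the change-points into *pieces*. Call a bad round *exposed* if at least $c$ further bad rounds follow it in its piece.

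*Claim.* On $\mathcal G$, if an audit is launched in an exposed round $t$, then the epoch ends with an alarm and has no wrong pass from round $t$ on.

To prove this, let $t=u_0<u_1<\dots<u_c$ be consecutive bad rounds of the piece. Suppose no alarm has occurred before $u_i$, and let $a$ be an active arm at $u_i$ whose reference average has error greater than $\epsilon$.

Suppose $a$ had received $n$ audit pulls in $[t,u_i)$. Its reference average would already have been final at those pulls, and their average would differ from it by more than $3\epsilon/4$. This would have raised an alarm. Hence $\theta_a<t\le\lambda$ in round $u_i$.

It follows that round $u_i$ is an audit pull of an arm $a'$ with $\theta_{a'}\le\theta_a<t$. That arm has had fewer than $n$ audit pulls in $[t,u_i)$. There can be at most $An=c$ such pulls in total, so an alarm occurs before $u_c$. All bad rounds from $t$ until that alarm are audit pulls. This proves the claim.

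*Exposed rounds.* Let $Z$ count the exposed rounds that the epoch reaches with no launch in an earlier exposed round. Let $Y$ indicate that the epoch has a launch in an exposed round. Whether a round is counted in $Z$ is decided before its coin is used. Therefore $\mathbb E[Z]=d\,\mathbb E[Y]$ under our conditioning.

By the claim, on $\mathcal G$ there are at most $Z$ wrong passes in exposed rounds, and $Y=1$ implies an alarm. Sum over the possible starting cells and remove the conditioning. By (7),
$$\mathbb E\Big[\sum_{\text{epochs}}Z\Big]\le\mathbb E[dM\mathbf 1_{\mathcal G}]+dT\,\mathbb P(\mathcal G^c)\le\bar\psi+2.$$

*Other bad rounds.* Each piece has at most $c$ of these. Let $K$ be the set of cells of tracker $(j,c)$ that contain a change-point. Every schedule of that tracker that covers $\nu$ contains $K$, so $c|K|\le\bar\psi$. At most $c|K|$ rounds lie in these cells.

From each piece in which the epoch reaches a round outside these cells, choose one such round. Two consecutive chosen rounds in the same epoch have a change-point between them, and hence a whole cell of $K$. So there are at most $U+M+1+|K|$ such pieces. On $\mathcal G$, the number of wrong passes in rounds that are not exposed is therefore at most
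$$c(U+M+1)+2c|K|\le6\bar\psi+c.$$

**Step 6: Summation.** Steps 4 and 5 show that each tracker contributes $O(\bar\psi+c)$ to $\mathbb E[C_j]$. The event $\mathcal G^c$ adds at most $T\cdot T^{-2}$.

The layer also pulls when all of its trackers sleep. Tracker $(j,c)$ is then asleep, which on $\mathcal G$ happens in at most $4\bar\psi$ rounds by (7). Hence $\mathbb E[C_j]\lesssim L(\bar\psi+c_j)$.

The terms $\epsilon_jc_j$ grow geometrically, so (5) gives $\sum_{j\in\mathcal J}\epsilon_jc_j\lesssim LR_0$. Substituting in (6) and using $|\mathcal J|\le L$ yields $R_T\lesssim L^2(R_0+\Psi(\nu))$. ∎

## Appendix C: Proofs of Theorems 3 and 4

We use the following observation twice. Points in distinct cells of length $d$ whose indices have the same parity are at least $d$ apart. Hence a set with at most $m$ points that are pairwise at least $d$ apart meets at most $2m$ cells.

**Lemma 2.** *Let $D=\dim_{k,d}(\mathcal C)$. There are at most $T^D$ schedules, each with at most $2k(D+1)$ cells of length $d$, such that every member of $\mathcal C$ is covered by one of them.*

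*Proof.* For $F\in\mathcal C$, let $D(F)$ be the largest depth of a $(k,d)$-tree below $F$. Let $t$ be eligible after $F$. Since $\mathcal C$ is closed under subsets, a tree below $F\cup\{t\}$ is also a tree below $F$. Thus $D(F\cup\{t\})\le D(F)$.

Let $E(F)$ be the set of eligible times for which equality holds. If $E(F)$ had $k$ points pairwise at least $d$ apart, they would be the children of a tree of depth $D(F)+1$ below $F$. This is impossible, so $E(F)$ meets at most $2(k-1)$ cells.

Given $\nu\in\mathcal C$, start with $F_0=\emptyset$. Obtain $F_{i+1}$ by adding the earliest point of $\nu$ that is eligible after $F_i$ and is not in $E(F_i)$. Each step lowers $D(\cdot)$, so the process stops at some $F_r$ with $r\le D$. Let $h$ consist of the cells that meet
$$\bigcup_{i=0}^rE(F_i)\ \cup\ \bigcup_{u\in F_r}[u,u+d)\ \cup\ (T+1-d,\,T].$$
Then $|h|\le2(k-1)(D+1)+2D+2=2k(D+1)$.

To see that $h$ covers $\nu$, take $t\in\nu$ outside the last two sets in the display. The set $F_r\cap[1,t)$ equals $F_i$ for some $i$. The time $t$ is eligible after $F_i$, and it precedes the next point added, if there is one. By the selection rule, $t\in E(F_i)$.

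Finally, $h$ is determined by $F_r$, and $\{2,\dots,T\}$ has at most $T^D$ subsets of size at most $D$. ∎

**Lemma 3.** *For every family $\mathcal C$ there are codes, not depending on $\Delta$, such that $\Psi(\nu)\lesssim L\,\Phi(\mathcal C)$ for all $\nu\in\mathcal C$ and all $\Delta\in[0,1/2]$.*

*Proof.* Fix a tracker $(j,d)$ and write $\epsilon=\epsilon_j$ and $c=c_j$. The number $k_0:=d\epsilon^2/A=200Ld/c$ is an integer. Let $k$ be the least integer in $[k_0]$ with $\dim_{k,d}(\mathcal C)=0$, or $k_0$ if there is none. Let the code be uniform on the schedules of Lemma 2 for $(k,d)$, and put $D=\dim_{k,d}(\mathcal C)$.

Suppose $j\in\mathcal J$, and let $\epsilon'=\max\{\epsilon,\Delta\}\le8\epsilon$. For every $k'\le k_0$, the triple $(\epsilon',k',d)$ is admissible. Therefore
$$\epsilon c\,k'\dim_{k',d}(\mathcal C)=200L\,\frac{Ak'}\epsilon\dim_{k',d}(\mathcal C)\le1600L\,\Phi(\mathcal C).\tag{8}$$

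If $D\ge1$, then $k=k_0$ and $\psi_{j,d}(\nu)\le4ckD+dDL\le5ckD$. The claim follows from (8).

If $D=0$, there is only one schedule, so $\psi_{j,d}(\nu)\le2c+2c(k-1)$. We bound the first term by (5). If $k\ge2$, then $\dim_{k-1,d}(\mathcal C)\ge1$, and we bound the second term by (8) with $k'=k-1$. ∎

*Proof of Theorem 3.* Combine Theorem 1, Theorem 2 and Lemma 3, using $R_0\le\Phi(\mathcal C)$. ∎

*Proof of Theorem 4.* Property 1 gives $G(\nu)\ge G(\emptyset)\ge R_0/48\ge1/12$. For each $g\in\{1,2,4,\dots,2^L\}$ with $g\ge G(\emptyset)$, let $q^g$ be the codes of Lemma 3 for the family $\{\nu:G(\nu)\le g\}$.

Trackers with $j\notin\mathcal J$ may use any code. Fix a tracker $(j,d)$ with $j\in\mathcal J$, and define $\epsilon$, $c$ and $\epsilon'$ as above. Let $h_0$ consist of the cells that meet $Q_{\epsilon',d}\cup(T+1-d,T]$. By Property 2,
$$|h_0|\le32\epsilon'G(\emptyset)/A+2.$$
Give mass $1-1/T$ to $h_0$, and divide the remaining mass equally among the codes $q^g_{j,d}$. Now take any change set $\nu$.

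*Case 1: $h_0$ covers $\nu$.* Since $d<2T$, we have $d\log_2\frac T{T-1}\le4$. Using (5),
$$\epsilon\,\psi_{j,d}(\nu)\le\epsilon c|h_0|+4\lesssim L\big(G(\emptyset)+R_0\big)\lesssim L\,G(\nu).$$

*Case 2: $h_0$ does not cover $\nu$.* Then $\nu$ contains a time $t\le T+1-d$ outside $Q_{\epsilon',d}$. Hence $G(\nu)\ge G(\{t\})>\epsilon d/8$. Let $g$ be the least value in our list with $g\ge G(\nu)$, so that $g\le12G(\nu)$. Relative to $q^g$, the mixture adds at most $\log_2(T(L+1))\le2L$ bits. By Lemma 3 and Property 1,
$$\epsilon\,\psi_{j,d}(\nu)\lesssim Lg+\epsilon dL\lesssim L\,G(\nu).$$

Thus $\Psi(\nu)\lesssim L\,G(\nu)$ for all $\nu$, and Theorem 2 gives the first statement. The second follows from Theorem 1 with $G=R_\pi$. ∎

## Appendix D: Proof of Corollary 1

**Lower bounds.** By Theorem 1, it suffices to exhibit trees. The *increments* of $\{t_1<\dots<t_D\}$ are $t_1-1,\,t_2-t_1,\dots,\,t_D-t_{D-1}$.

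Suppose that integers $x,y,D$ satisfy $4A\le y\le x$ and $2Dx\le T$. Suppose also that $\mathcal C$ contains every $D$-point change set with increments in $[x,x+y]$. Take $\epsilon=1/2$, $k=\lfloor\sqrt{y/(4A)}\rfloor$ and $d=4Ak$, so that $kd\le y$. Give a node labelled $u$ the children $u+x+md$ for $0\le m<k$, with $u=1$ at the root. This is a tree of depth $D$, so
$$\Phi(\mathcal C)\ge2AkD\ge\tfrac12D\sqrt{Ay}.\tag{9}$$

Note that $\tau\ge4A$ and $N\ge4$. For (a), use (9) with $x=y=\tau$ and $D=\lfloor N/2\rfloor$.

In (b) and (c), the times $1+i\tau$ form a $(1,\tau)$-tree of depth $\lfloor N\rfloor-1$. The triple $(\Delta,1,\tau)$ is admissible, so $\Phi\gtrsim AN/\Delta$. For (b) with $w<4A$, this already dominates $N\sqrt{Aw}$. For $w\ge4A$, use (9) with $x=\tau$, $y=w$ and $D=\lfloor N/2\rfloor$.

For (c), every integer $z\ge\tau$ is a sum of $\lfloor z/\tau\rfloor$ spacings in $[\tau,2\tau]$ that differ by at most one. So (9) with $D=1$ and $x=y=\lfloor T/2\rfloor$ gives $\Phi\gtrsim\sqrt{AT}$.

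For the remaining term, put $x_0=\tau\lceil2\sqrt{\tau/w}\rceil$. Write any $z\ge x_0$ as $m\tau+r$ with $0\le r<\tau$. The integers $e_i=w\min\{i,m+1-i\}$, for $0\le i\le m+1$, have successive differences at most $w$ in absolute value. Their sum is at least $wm^2/4\ge\tau$. Since $w\ge1$, lowering a largest entry by one preserves the bound on the differences. Repeat this until the sum is $r$.

The spacings $\tau+e_1,\dots,\tau+e_m$ then obey (c) and sum to $z$. They begin and end in $[\tau,\tau+w]$, so such blocks can be concatenated. Hence the family contains every change set whose increments are at least $x_0$.

If $T\ge2x_0$, then (9) with $x=y=x_0$ and $D=\lfloor T/(2x_0)\rfloor$ gives $\Phi\gtrsim T\sqrt{A/x_0}$. If $T<2x_0$, the same bound follows from $\Phi\gtrsim\sqrt{AT}$. Finally, $x_0\le3\tau\sqrt{\tau/w}$ gives $T\sqrt{A/x_0}\gtrsim N\sqrt A\,(w\tau)^{1/4}$.

**Upper bounds for (a) and (b).** By Theorem 3, it suffices to bound $\Phi$. Fix an admissible triple and a tree of depth $D$. Admissibility gives
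$$Ak/\epsilon\le\min\{Ak/\Delta,\sqrt{Akd}\}.$$
Follow the path that always takes the latest child.

In (a), we have $D\le N$. The $kD$ windows of the children along this path are disjoint, so $kdD\le T$. Hence $D\sqrt{Akd}\le\sqrt{ANT}$. Also $R_0\le\sqrt{AT}$.

In (b), suppose a step of the path goes from $u$ to $u'$, with $u=1$ at the root. Put $s=\lfloor(u'-u)/\tau\rfloor$. Every child of $u$ lies in $u+[i\tau,i\tau+iw]$ for some $1\le i\le s$, so $k\le s+s^2w/d$. Thus $k\le2s$ or $kd\le2s^2w$. In both cases,
$$Ak/\epsilon\le s\big(2A/\Delta+\sqrt{2Aw}\big).$$
The values of $s$ along the path sum to at most $N$. Together with $R_0\le A/\Delta$, this proves (b).

**Upper bound for (c).** We apply Theorem 2 directly. Fix a tracker $(j,d)$, and put $c=c_j$ and $\rho=\sqrt c\,(w\tau)^{1/4}$.

If $d\ge\min\{c\tau/\rho,\sqrt{cT}\}$, give mass one to the schedule containing all cells. Then
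$$\psi_{j,d}\le cT/d+c\lesssim N\rho+\sqrt{cT}.$$

Otherwise let $s=\lceil d/\rho\rceil$. Record the pairs $(\nu_{ms},\ell_{ms+1})$ for $0\le m<N/s$, where $\nu_0=1$. This takes $O(L(N/s+1))$ bits. For $1\le i\le s$,
$$|\nu_{ms+i}-\nu_{ms}-i\,\ell_{ms+1}|\le ws(s-1)/2\le w(d/\rho)^2.$$
The record therefore confines each of the at most $N$ times in $[2,T]$ to at most $2wd/\rho^2+2$ cells. Take the uniform code on the resulting schedules. Since $d<c\tau/\rho$ and $\rho^4=c^2w\tau$, we have $cwd/\rho^2\le\rho$. Hence
$$\psi_{j,d}\lesssim cN+N\rho+dL(N/s+1)\lesssim cN+LN\rho+L\sqrt{cT}.$$

For $j\in\mathcal J$, multiply by $\epsilon_j$ and use (5) together with $\epsilon_j\sqrt c=\sqrt{200LA}$. This gives
$$\Psi(\nu)\lesssim L^{3/2}\Big(AN/\Delta+N\sqrt A\,(w\tau)^{1/4}+\sqrt{AT}\Big),$$
and Theorem 2 completes the proof. ∎
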